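# A Conjugate Gradient Method With Wolfe Steps And Iteration Complexity κ^{2/3} Up To Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized conjugate gradient method is constructed for convex functions with Lipschitz gradient. It uses the ordinary two-term recurrence, and every step satisfies a sufficient descent condition and both weak Wolfe conditions. On strongly convex functions with known condition number $\kappa$, the expected number of iterations is $O(\kappa^{2/3})$ up to logarithmic factors, against order $\kappa$ for steepest descent. The curvature constant is arbitrary, but the Armijo and sufficient descent constants are of order $\kappa^{-1/3}/\log^2\kappa$. Only iterations are counted. Each one solves polylogarithmically many scalar equations exactly, in the plane spanned by the gradient and the previous direction. A version without strong convexity and a hybrid with the Liu–Cheng–Li method are also given.

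## 1 Introduction

A conjugate gradient method for minimizing $f:R^n\to R$, with gradient $g=\nabla f$, has the form

$$x^{(k+1)}=x^{(k)}+\alpha_kd_k,\tag{1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$

where $g_k=g(x^{(k)})$. The stepsize is usually required to satisfy the Wolfe conditions

$$f(x^{(k+1)})\le f(x^{(k)})+\rho\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{4}$$

with $0<\rho<\sigma<1$. Many choices of $\beta_k$ are surveyed in [5]. Starting from the method of Dai and Yuan [2], Liu, Cheng and Li [8] proposed

$$\beta_k^{LCL}=\frac{\|g_k\|^2}{\mu|d_{k-1}^Tg_k|+d_{k-1}^T(g_k-g_{k-1})},\qquad \mu>1.\tag{5}$$

They obtained sufficient descent and $\liminf\|g_k\|=0$ without strong convexity or bounded level sets. Their evidence for efficiency is numerical.

Results of this kind leave open whether a method satisfying (1)–(4) can improve the worst-case order of steepest descent, which is $\kappa$ on strongly convex functions of condition number $\kappa$. The classical formulas with exact line search give no improvement [10, 3], and the authors of [3] considered it unlikely that inexact searches would help. Karimi and Vavasis [7] reach the optimal order $\sqrt\kappa$, but by switching to steps that are not of the form (1)–(2).

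More is known when no line search conditions are imposed. Constant momentum does not accelerate [4]. Long gradient steps give order $\kappa^{0.7864\ldots}$ [1], and adaptivity slightly improves the corresponding convex rate [14]. The closest result to ours is due to He and Zhang [6]. Their randomized heavy-ball schedules have error $O(k^{-3/2})$ on smooth convex functions, which corresponds to the complexity exponent $2/3$. Those schedules are fixed in advance and do not enforce descent. We know of no published bound with exponent below one for steps satisfying (1)–(4) on general smooth convex functions.

In this paper we attain the exponent $2/3$, up to logarithms, with steps satisfying (1)–(4). Here $\sigma$ is arbitrary, while $\rho$ is of order $\kappa^{-1/3}/\log^2\kappa$. The method needs the Lipschitz constant and $\kappa$. Like the memory gradient method [9], it evaluates $f$ and $g$ in the plane spanned by $g_k$ and $d_{k-1}$, and its scalar equations are taken to be solved exactly.

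The construction is suggested by the first term in the denominator of (5). Keep only that term and take $\mu=2$. After a step that overshoots the line minimizer, $d_k$ is then a positive multiple of the mirror image of $d_{k-1}$ in the level surface. Our iterates bounce in a similar way inside a slowly shrinking level set. We choose the durations of the bounces at random, so that the errors of reflection nearly cancel.

Several ingredients are borrowed. Random times come from [6], and exponentially distributed steps appear in [13]. Returning to a surface along the current normal is the SHAKE step [11]. The action function in Lemma 4 is modelled on the variational description of billiards [12].

## 2 New Algorithm and Convergence

Let $f$ be convex, with $L$-Lipschitz gradient, minimum $f^*$ and nonempty set of minimizers $X^*$. The method stops if it meets a zero gradient.

Fix $\sigma\in(0,1)$ and a number $R\ge R_0$, where $R_0$ is large and depends only on $\sigma$. Implied constants depend only on $\sigma$, and $o(1)$ refers to $R\to\infty$. Put

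$$\Lambda=\lceil10\log R\rceil,\quad \Theta=R^{-1/3},\quad \vartheta=\frac{\Theta}{\Lambda^4},\quad \eta=\frac{\Theta^3}{\Lambda^2},\quad \eta_1=\frac{2\eta}{\sigma},\quad \Gamma=\frac{\eta_1}{\vartheta},\quad \rho=\frac{\eta}{3\Theta}.$$

Also put $J=\Lambda^2$, $\lambda_j=\vartheta(1+1/\Lambda)^{-j}$ for $0\le j\le J$, and $\ell=\Lambda\lambda_0=\Theta/\Lambda^3$.

The method runs in stages. A stage starts from a point $x$ and a number $\Delta$ such that

$$f(x)-f^*\le\Delta,\qquad \operatorname{dist}(x,X^*)\le R\sqrt{\Delta/L}.\tag{6}$$

Within the stage we replace $f$ by $f(\sqrt{\Delta/L}\,\cdot)/\Delta$, which preserves (1)–(4). We may therefore assume $L=\Delta=1$. We use the standard inequalities $\|g\|^2\le2(f-f^*)$ and

$$\|g(x)-g(y)\|^2\le(g(x)-g(y))^T(x-y).\tag{7}$$

In particular $\|g\|^2\le2$ as long as $f$ has not increased.

A *state* is a triple $(x,w,j)$ with $g^Tw=-\eta$, where $g=g(x)$. A *step* is given by numbers $p\ge0$ and $\tau>0$ and a new index $j_+$. It sets

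$$v=w-pg,\quad x_+=x+\tau v,\quad \xi=g_+^Tv+\eta,\quad q=\frac{\xi}{\|g_+\|^2},\quad w_+=v-qg_+,$$

where $g_+=g(x_+)$. Then $g_+^Tw_+=-\eta$, and expanding the squares gives

$$\|w_+\|^2=\|w\|^2+2\eta(p+q)+p^2\|g\|^2-q^2\|g_+\|^2.\tag{8}$$

Consecutive vectors $v$ satisfy $v_k=v_{k-1}-a_kg_k$ with $a_k=q_{k-1}+p_k$. Lemma 3 will show that $a_k>0$. Thus (1)–(2) hold with

$$d_k=v_k/a_k,\qquad \beta_k=a_{k-1}/a_k,\qquad \alpha_k=\tau_ka_k.$$

At the first step of a stage we read $v_{k-1}=0$, $q_{k-1}=\eta/\|g_k\|^2$ and $\beta_k=0$.

For a given state define

$$b(\tau)=\min\{b: f(x+\tau w-bg)\le f(x)-\eta\tau\},\qquad X(\tau)=x+\tau w-b(\tau)g,$$

with $b(\tau)=\infty$ if the set is empty. The function $b$ is nonnegative and convex, and $b(0)=0$. Hence $\theta(\tau)=b(\tau)\|g\|/\tau$ is nondecreasing. With $\bar\theta=\min\{\theta,\Theta\}$, put

$$Y(\lambda)=\int_0^\infty e^{-u}\,\bar\theta(\lambda u)^2\,du,\qquad \hat Y(\lambda)=\sum_{i=1}^{\Lambda}e^{-i}\,\bar\theta(i\lambda)^2.$$

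One stage consists of the following steps.

**Step 1.** If $\|g\|\le1/(2R)$, end with success. Otherwise set $w=-\eta g/\|g\|^2$, $j=J$ and $U=0$.

**Step 2.** If $\|g\|\le\Gamma$, take $p=\eta/\|g\|^2$, choose $\tau$ so that $\xi=(1-\sigma)\eta$, set $j_+=J$ and go to Step 6.

**Step 3.** If $\hat Y(\lambda_j)>\vartheta^2$, set $j=J$. Then, while $j>0$ and $\hat Y(\lambda_j)\le\vartheta^2/(100\Lambda^2)$, decrease $j$ by one. Write $\lambda=\lambda_j$. Let $\tau_0$ and $\tau_1$ be the first times at which $b'$ reaches $\eta_1/\|g\|^2$ and $\Theta/\|g\|$ respectively, with value $\infty$ if there is no such time.

**Step 4.** If $\tau_0<\|g\|/\Theta$, go to Step 5. Otherwise put $\hat\tau=\|g\|/\Theta$, $p=b(\hat\tau)/\hat\tau$ and $\xi(s)=g(x+sv)^Tv+\eta$. Let $s_0$ be the least $s\ge\hat\tau$ with $\xi(s)\ge(1-\sigma)\eta$. Put $s_i=s_0+i\lambda_0$, and choose the integer $i\ge0$ that maximizes $\xi(s_i)e^{-i/20}$.

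- If $\xi(s_i)\le\vartheta\|g(x+s_iv)\|$, take $\tau=s_i$ and $j_+=0$.
- Otherwise set $j_+=J$. Take $\tau=s_0$ if $\xi(s_0)\ge\vartheta\|g(x+s_0v)\|$. If not, take a root $\tau\in(s_0,s_i)$ of $\xi(\tau)=\vartheta\|g(x+\tau v)\|$.

Go to Step 6.

**Step 5.** Put $\hat\tau=\min\{\tau_1,\tau_0+\Lambda\lambda\}$. Take $p=b(\tau)/\tau$, where $\tau$ is chosen as follows.

- (a) If $\tau_1\le\tau_0+\Lambda\lambda$, choose $\tau>\tau_0$ among the numbers $(4/5)^i\tau_1$, $i\ge0$, so that $b'(\tau)\|g\|-\theta(\tau)\ge2(\theta(\tau)+\vartheta)$. Set $j_+=J$.
- (b) Otherwise draw $t$ from the exponential distribution with mean $\lambda$. Set $\tau=\tau_0+\min\{t,\Lambda\lambda\}$ and $j_+=j$.

**Step 6.** Move to the new state and add $p+q+\tau$ to $U$. If $U\ge25R$, end with success. Otherwise, if $\|w\|>1$, end with failure. In the remaining case return to Step 2.

After a success, $\Delta$ is multiplied by $1-\sigma/(2\Lambda^2)$. After a failure it is unchanged. In both cases the next stage starts from the last iterate. An iteration uses $O(\Lambda^3)$ values of $b$ and a bounded number of other scalar equations.

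LEMMA 1. Let $\|g\|>\Gamma$ and $\omega^2=\eta_1\|g\|/\Theta$, so that $\omega\le\|g\|/\Lambda^2$. On $[0,\hat\tau]$ the function $b$ is finite and has a Lipschitz derivative with $b'(0)=0$. On this interval the total variation of $g(X(\tau))$ is at most $3\omega$, and $b'\omega^2\le\eta_1$. For a step with $0<\tau\le\hat\tau$ and $p=b(\tau)/\tau$,

$$\xi=(b'-p)\,g_+^Tg,\qquad q\|g_+\|=(1-o(1))(b'\|g\|-\theta),\qquad p+q=(1+o(1))b'.\tag{9}$$

PROOF. As long as $\|g(X(\tau))-g\|\le\|g\|/2$, the implicit function theorem applies to $f(X(\tau))=f(x)-\eta\tau$. It gives

$$g(X)^Tw+\eta=b'\,g(X)^Tg.\tag{10}$$

So $b'$ is Lipschitz there and $b'(0)=0$.

Take two times $r<s$ in this range, and write $\gamma_r=g(X(r))$, $\gamma_s=g(X(s))$ and $\delta=b(s)-b(r)$. By (7), (10) and the convexity of $b$,

$$\|\gamma_s-\gamma_r\|^2\le\big((s-r)b'(s)-\delta\big)\gamma_s^Tg+\big(\delta-(s-r)b'(r)\big)\gamma_r^Tg\le2\|g\|^2(s-r)(b'(s)-b'(r)).$$

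By the Cauchy–Schwarz inequality, the last expression also bounds the square of the total variation on $[r,s]$.

Before $\tau_0$ we have $s-r\le\|g\|/\Theta$ and $b'\le\eta_1/\|g\|^2$. After $\tau_0$ we have $s-r\le\ell$ and $b'\le\Theta/\|g\|$, and $\ell\Theta\|g\|\le\omega^2$. Each part therefore contributes at most $\sqrt2\,\omega$. Since $3\omega<\|g\|/2$, the curve continues up to $\hat\tau$.

The bound $b'\le\Theta/\|g\|$ gives $b'\omega^2\le\eta_1$. Finally, (9) follows from (10) and $\|g_+-g\|=o(\|g\|)$. ∎

We attach to each state the numbers

$$\Pi=Y(\lambda_j)+\frac{j\vartheta^2}{8\Lambda^2},\qquad M=\|w\|^2+\Pi,$$

except that $\Pi=0$ when $\|g\|\le\Gamma$ or $\|w\|>1$.

LEMMA 2. If $j=J$, then $\Pi\le\vartheta^2/4$. Step 3 does not increase $\Pi$. After that step $\theta(\lambda)\le2\vartheta$, and either $j=0$ or $Y(\lambda)\ge\vartheta^2/(200\Lambda^2)$.

PROOF. We may assume $\|g\|>\Gamma$ and $\|w\|\le1$. Smoothness gives

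$$f(x+\tau w-bg)\le f(x)-\eta\tau-b\|g\|^2+\tau^2+b^2\|g\|^2.$$

Hence $b(\tau)\le2\tau^2/\|g\|^2$ for $\tau\le\|g\|/2$, and so $\bar\theta(\tau)\le2\tau/\|g\|$ for all $\tau$. As $\lambda_J\le R^{-5}$ and $\Gamma\ge R^{-1}$, we get $Y(\lambda_J)\le8R^{-8}$. This proves the first claim.

Since $\bar\theta$ is monotone,

$$\hat Y/2\le Y\le3\hat Y+e^{-\Lambda}.$$

Thus $\hat Y>\vartheta^2$ implies $\Pi>\vartheta^2/2$, and setting $j=J$ lowers $\Pi$.

On $[0,\Lambda\lambda_j]$, the exponential density with mean $\lambda_{j-1}$ is at most $e$ times the density with mean $\lambda_j$. Its remaining mass is at most $e^{1-\Lambda}$. So whenever $j$ is decreased,

$$Y(\lambda_{j-1})\le eY(\lambda_j)+e^{1-\Lambda}\le\frac{\vartheta^2}{8\Lambda^2},$$

and again $\Pi$ does not increase.

In every case Step 3 ends with $\hat Y(\lambda)\le\vartheta^2$, which gives $\bar\theta(\lambda)^2\le e\vartheta^2$ and hence $\theta(\lambda)\le2\vartheta$. The last claim is the exit condition of the loop combined with $Y\ge\hat Y/2$. ∎

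LEMMA 3. Every step is well defined and satisfies (3), (4), $\beta_k\ge0$,

$$g_k^Td_k\le-\rho\|g_k\|^2,\qquad\text{and}\qquad f(x)-f(x_+)\ge\sigma\eta\tau/2.$$

PROOF. The initial slope along $v$ is $-(\eta+p\|g\|^2)$, and the final slope is $\xi-\eta$.

*Step 2.* The required $\tau$ exists because $f$ is bounded below. The slope rises from $-2\eta$ to $-\sigma\eta$. This gives (4), and a decrease of at least $\sigma\eta\tau$, hence (3).

*Step 4.* We have $p\|g\|^2\le\eta_1$, and by (9), $(1-\sigma)\eta\le\xi(s_0)\le2\eta_1$. The decrease up to $\hat\tau$ is $\eta\hat\tau$, so the decrease up to $s_0$ is at least $\sigma\eta s_0$.

Since $\|v\|\le2$, we have $\xi(s_i)\le2\eta_1+4i\lambda_0$. Comparison with $i=0$ shows that the maximizing $i$ exists and is at most $2\Lambda$. Thus $\tau-s_0\le2\ell$.

Suppose that $\tau>s_0$. Then $\xi\le\vartheta\|g_+\|$, and (7) gives

$$\|g(x+s_0v)-g\|^2\le3\eta_1s_0,\qquad \|g_+-g(x+s_0v)\|^2\le2\ell\vartheta\|g_+\|.$$

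Now $\|g\|\le\Theta s_0$, while $\eta_1\le\vartheta\|g\|\le\Theta^2s_0$ and $\ell\vartheta\le\Gamma\le\Theta s_0$. Therefore $\|g_+\|=O(\Theta s_0)$. By convexity,

$$f(x_+)-f(x+s_0v)+\eta(\tau-s_0)\le(\tau-s_0)\xi=O(\ell\vartheta\Theta s_0)=O(\eta s_0/\Lambda^5).$$

So the total decrease is at least $\sigma\eta\tau/2$. The initial slope lies in $[-2\eta_1,-\eta]$ and the final slope is at least $-\sigma\eta$. Hence (3) and (4) hold.

*Step 5.* We first show that the choice in (a) is possible. Put $\tau_*=\max\{\tau_0,\tau_1/(2\Lambda)\}$.

If $\tau_*=\tau_0$, then $\theta(\tau_*)\le\eta_1/\|g\|\le\vartheta$. Otherwise $\tau_1<2\Lambda\lambda$, so $\tau_*<\lambda$. By Lemma 2, $\theta(\tau_*)\le2\vartheta$ in both cases.

Write $\theta_i=\theta((4/5)^i\tau_1)$, and let $K$ be the least index with $(4/5)^K\tau_1\le\tau_*$. Then $2^K=O(\Lambda^{3.2})$. At the $i$th point, convexity gives

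$$b'\|g\|-\theta_i\ge4(\theta_i-\theta_{i+1}).$$

If the test failed for all $i<K$, we would have $\theta_i+\vartheta\le2(\theta_{i+1}+\vartheta)$ for these $i$. This would give

$$\Theta=b'(\tau_1)\|g\|\le3(\theta_0+\vartheta)\le9\cdot2^K\vartheta=O(\Lambda^{3.2}\vartheta),$$

which contradicts $\Theta=\Lambda^4\vartheta$.

In both (a) and (b) the decrease is exactly $\eta\tau$. The initial slope has modulus at most $\eta+\sqrt2\,\Theta\le3\Theta$, which gives (3). Since $\tau\ge\tau_0$, formula (9) gives

$$\xi+\sigma p\|g\|^2\ge\frac\sigma2b'(\tau)\|g\|^2\ge\eta,$$

which implies (4).

*Directions.* In all cases $0<\xi\le3\Theta$. In Step 5, positivity holds because $b'(0)=0<b'(\tau)$ forces $p<b'(\tau)$. So $a_k>0$, and

$$-g_k^Td_k=\|g_k\|^2\,\frac{\eta+p_k\|g_k\|^2}{\xi_{k-1}+p_k\|g_k\|^2}\ge\rho\|g_k\|^2.$$

At the first step of a stage, $d_k=-g_k$. ∎

The next lemma contains the cancellation. It varies the middle vertex of two consecutive steps whose total duration is fixed.

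LEMMA 4. In Step 5(b), fix $T\in(\tau_0,\hat\tau]$, and put $T'=T-\tau_0$ and $a=b'(T)$. Let $c$ be the cosine of the angle between $g$ and $g(X(T))$. For $\tau_0\le s<T$, let $v_1(s)$ and $w_+(s)$ belong to the step with $\tau=s$ and $p=b(s)/s$, and let $\theta_{+,s}$ be the function $\theta$ of the resulting state. Then

$$\int_{\tau_0}^T\Big(\|w_+(s)\|^2+\theta_{+,s}(T-s)^2-\|v_1(s)\|^2\Big)ds\le-\tau_0c^2\big(\theta(T)-\theta(\tau_0)\big)^2+O(\eta aT').\tag{13}$$

PROOF. Write $\gamma_1(s)=g(X(s))$ and $h(s)=b(T)-Tb(s)/s$. The function $h$ is nonincreasing, and

$$0\le h(s)\le(T-s)a\le\ell\Theta/\|g\|=o(1).$$

Also $x+Tv_1(s)=X(T)+h(s)g$.

Consider the second step, of duration $T-s$, which ends on the level $f(x)-\eta T$. Its endpoint is

$$x_2(s)=X(T)+z(s),\qquad z=hg-B\gamma_1,$$

where $B=B(s)$ is the least root of $f(X(T)+hg-B\gamma_1)=f(X(T))$. For $0\le B\le2h$, all gradients involved are within $o(\|g\|)$ of $g$. The derivative of the left side in $B$ is therefore $-(1+o(1))\|g\|^2$. Consequently the root exists, equals $(1+o(1))h$, and is Lipschitz in $s$.

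The velocity of the second step is

$$v_2=v_1-\frac{B}{T-s}\gamma_1,\qquad\text{where } \frac B{T-s}\le2a.$$

Moreover $\|v_2\|^2\ge\|w_+\|^2+\theta_{+,s}(T-s)^2$. It thus suffices to bound the integral of $\|v_2\|^2-\|v_1\|^2$.

Put $\gamma_2=g(x_2)$. Since $x_2$ stays on one level surface, $\gamma_2^Tz'=0$ almost everywhere. In the expression

$$z'=h'(g-\gamma_1)-B\gamma_1'+(h'-B')\gamma_1,$$

this orthogonality bounds the last term by a constant times the norm of the sum of the first two. Lemma 1 then yields

$$\int_{\tau_0}^T\|z'\|\,ds=O(aT'\omega).\tag{11}$$

Since $z(T)=0$, it follows that $\|\gamma_2-g\|=O(\omega)$.

Let $\bar v=(X(T)-x)/T$. The vector $v_2-\bar v=(h/T)g-B\gamma_1/(T-s)$ differs from a multiple of $\gamma_2$ by $O(a\omega)$. Using (11), $\gamma_2^Tz'=0$ and $a\omega^2\le\eta_1$, we obtain

$$\int_{\tau_0}^T|(v_2-\bar v)^Tz'|\,ds=O(a^2\omega^2T')=O(\eta aT').\tag{12}$$

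Now introduce the action

$$A(s)=\frac{\|X(s)-x\|^2}{s}+\frac{\|x_2(s)-X(s)\|^2}{T-s}=\frac{\|x_2(s)-x\|^2}{T}+\frac{s(T-s)}{T}\|v_1-v_2\|^2.$$

Differentiating the first expression and using $\gamma_1^TX'=-\eta$ gives

$$A'=\|v_2\|^2-\|v_1\|^2-\frac{2\eta B}{T-s}+2v_2^Tz'.$$

The second expression gives $A(T-)=T\|\bar v\|^2$ and

$$A(\tau_0)\ge T\|\bar v\|^2+2\bar v^Tz(\tau_0)+W,\qquad W=\frac{\tau_0T'}T\|v_1(\tau_0)-v_2(\tau_0)\|^2.$$

Integrate $A'$, and use $z(\tau_0)=-\int z'$ together with (12). The result is

$$\int_{\tau_0}^T(\|v_2\|^2-\|v_1\|^2)\,ds\le-W+O(\eta aT').$$

Finally, convexity and $f(x_2)=f(X(T))$ give $g(X(T))^Tz\le0$, whence $B\|\gamma_1\|\ge ch\|g\|$. At $s=\tau_0$ we have $h\|g\|=T(\theta(T)-\theta(\tau_0))$. Therefore

$$W\ge\frac{\tau_0T}{T'}c^2(\theta(T)-\theta(\tau_0))^2\ge\tau_0c^2(\theta(T)-\theta(\tau_0))^2.\qquad∎$$

LEMMA 5. There are constants $C_1,c_1>0$ such that every step with $g_+\ne0$ satisfies, conditionally on the past,

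$$E\big[M_+-M-C_1\Lambda\eta(p+q+\tau)\big]\le-c_1\eta\Theta/\Lambda^9.\tag{14}$$

PROOF. By Lemma 2 we may evaluate $M$ after Step 3. It suffices to prove the two estimates

$$E[M_+-M]\le O(\Lambda\eta)E[p+q]+O(R^{-9}),\qquad E[p+q+\tau]\ge c_2\Theta/\Lambda^{10},\tag{15}$$

for a constant $c_2>0$. Indeed, (14) then follows by taking $C_1$ large.

*Step 2.* Here $p^2\|g\|^2=\eta p$ and $\Pi_+\le\vartheta^2/4\le\eta p/\sigma^2$. Also $p\ge\eta/\Gamma^2\ge\Theta$. Now (8) gives (15).

*Step 4.* Here $p^2\|g\|^2\le\eta_1p$ and $\tau\ge\Gamma/\Theta\ge\Theta$. Put $\chi=q\|g_+\|$. By (8), we need only show that $\Pi_+\le\chi^2+e^{-\Lambda}$.

If $j_+=J$, this follows from $\chi\ge\vartheta$ and Lemma 2. So assume $j_+=0$ and $\|g_+\|>\Gamma$. Let

$$D(y)=f(x_++y)-f(x_+)-g_+^Ty,\qquad r(t)=e^{(t/\lambda_0+1)/20}-1.$$

The maximizing property of $i$ and the monotonicity of $\xi(\cdot)$ give $D(tv)\le t\chi\|g_+\|r(t)$. Since $\|\nabla D\|^2\le2D$, we also have $D(y+y')\le2D(y)+\|y'\|^2$.

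Fix $t\le\ell$, put $\phi=\chi(3r(t)+1/10)$, and suppose that $\phi\le\Theta$. Then

$$f\Big(x_++tw_+-\frac{\phi t}{\|g_+\|}g_+\Big)-f(x_+)+\eta t\le-\phi t\|g_+\|+2D(tv)+t^2(\chi+\phi)^2.$$

The middle term on the right is at most $\frac23\phi t\|g_+\|$. The last term is at most $121\ell\Theta\,\phi t=o(\phi t\|g_+\|)$. So the right side is nonpositive.

It follows that $\bar\theta_+(t)\le\chi(3r(t)+1/10)$ for all $t\le\ell$, the case $\phi>\Theta$ being trivial. For $t$ exponential with mean $\lambda_0$,

$$E\,r(t)^2=\frac{e^{1/10}}{0.9}-\frac{2e^{1/20}}{0.95}+1<0.015.$$

Thus $E(3r+1/10)^2<1$, and $\Pi_+\le\chi^2+e^{-\Lambda}$.

*Step 5(a).* By (9),

$$q^2\|g_+\|^2-p^2\|g\|^2\ge(4-o(1))(\theta+\vartheta)^2-\theta^2\ge\vartheta^2\ge\Pi_+.$$

Also $p+q\ge\vartheta/\|g\|\ge\vartheta/2$. Hence (15) holds.

*Step 5(b).* Let $t'$ be an independent copy of $t$. The new value of $Y(\lambda)$ is the conditional mean of $\bar\theta_+(t')^2$.

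The event $t+t'>\Lambda\lambda$ has probability $(1+\Lambda)e^{-\Lambda}\le R^{-9}$. On this event,

$$\|w_+\|^2+\bar\theta_+(t')^2-\|v\|^2\le2\eta q+\Theta^2\le1.$$

On its complement, the joint density of $(t,t')$ is $\lambda^{-2}e^{-T'/\lambda}$, which depends only on $T'=t+t'$. We multiply (13) by this density and integrate over $T'\le\Lambda\lambda$. This gives

$$E[\|w_+\|^2+Y_+(\lambda)-\|v\|^2]\le-\frac{\tau_0}\lambda E\big[c^2(\theta(\tau)-\theta(\tau_0))^2;\ t<\Lambda\lambda\big]+O(\Lambda\eta)E\,b'(\tau)+R^{-9}.$$

Here $c^2\ge1-O(\omega^2/\|g\|^2)$, $\theta(\tau)\le b'(\tau)\|g\|$ and $\theta(\tau_0)\le\eta_1/\|g\|$. By Lemma 1, therefore,

$$c^2(\theta(\tau)-\theta(\tau_0))^2\ge\theta(\tau)^2-O(\eta b'(\tau)).$$

Before applying this bound, replace the factor $\tau_0/\lambda$ by the smaller number $1-e^{-\tau_0/\lambda}$. Using $\|v\|^2=\|w\|^2+2\eta p+\theta(\tau)^2$ and (9), we find

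$$E[\|w_+\|^2+Y_+(\lambda)]\le\|w\|^2+e^{-\tau_0/\lambda}E\,\theta(\tau)^2+O(\Lambda\eta)E[p+q]+O(R^{-9}).$$

The exponential distribution has no memory, so $e^{-\tau_0/\lambda}E\,\theta(\tau)^2\le Y(\lambda)$. Since $j_+=j$, this is the first estimate in (15).

For the second estimate, if $j=0$ then $E\tau\ge\lambda_0/2$. If $j>0$, Lemma 2 gives

$$Ep=\frac{E\,\theta(\tau)}{\|g\|}\ge\frac{Y(\lambda)-e^{-\Lambda}}{\sqrt2\,\Theta}\ge\frac{c_2\Theta}{\Lambda^{10}}.\qquad∎$$

LEMMA 6. Suppose that (6) holds at the start of a stage. The stage has expected length $O(R^{4/3}\Lambda^{10})$ and fails with probability $O(1/\Lambda)$. Whenever it succeeds, its last point satisfies

$$f-f^*\le\Big(1-\frac{\sigma}{2\Lambda^2}\Big)\Delta.$$

PROOF. A success in Step 1 gives $f-f^*\le R\|g\|\le1/2$.

Consider a success in Step 6. If $\sum\tau\ge R$, then by Lemma 3 the function has decreased by at least $\sigma\eta R/2=\sigma/(2\Lambda^2)$. It remains to exclude the possibility that $\sum\tau<R$ and $f-f^*>1/2$ at the last point.

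In that case $f-f^*>1/2$ throughout the stage. Let $x^*$ be a minimizer within distance $R$ of the starting point. By induction, all iterates satisfy $\|x-x^*\|\le3R$ and $\|g\|\ge1/(6R)$, and all steps satisfy $\|v\|\le2$. Here we use $\|w\|\le1$ and $p\|g\|\le\max\{\Theta,\eta/\|g\|\}\le1$. Moreover,

$$\|w_+\|^2\le\|v\|^2+\eta^2/\|g_+\|^2\le5.$$

For $V=w^T(x^*-x)$, convexity gives

$$V_+-V=p\,g^T(x-x^*)+q\,g_+^T(x_+-x^*)-\tau\|v\|^2\ge\frac{p+q}2-4\tau.$$

Summing, we get $\sum(p+q)\le2(7R+R+4R)=24R$. So $U<25R$, a contradiction.

For the probabilistic assertions, stop the process at the end of the stage. If the stage ends with a nonrandom step that gives success or a zero gradient, stop just before that step instead. This is a stopping time, because such a step is determined by the current state.

A random step has $p+q+\tau\le R$, so $U\le26R$ up to the stopping time. Initially $M\le4/\Lambda^4+\vartheta^2/4$. Let $\nu$ be the number of steps made up to the stopping time. Summing (14) to a bounded time and passing to the limit yields

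$$E\,M_\nu+\frac{c_1\eta\Theta}{\Lambda^9}E\nu\le\frac4{\Lambda^4}+\frac{\vartheta^2}4+26C_1\Lambda\eta R=O(1/\Lambda).$$

Hence $E\nu=O(R^{4/3}\Lambda^{10})$. A failure implies $M_\nu>1$, so Markov's inequality bounds its probability by $O(1/\Lambda)$. ∎

THEOREM 1. Let $f$ be convex with $L$-Lipschitz gradient, and suppose that

$$f(x)-f^*\ge\frac m2\operatorname{dist}(x,X^*)^2\qquad\text{whenever } f(x)\le f(x^{(1)}).$$

This holds in particular if $f$ is $m$-strongly convex. Put $\kappa=L/m\ge1$ and $R=\max\{R_0,\sqrt{2\kappa}\}$, and start with $\Delta=2\|g_1\|^2/m$.

Then every iteration satisfies (1)–(4), $\beta_k\ge0$ and $g_k^Td_k\le-\rho\|g_k\|^2$, where $\rho=1/(3\Lambda^2R^{2/3})$. For $0<\varepsilon<1$, the expected number of iterations until $f(x^{(k)})-f^*\le\varepsilon(f(x^{(1)})-f^*)$ is

$$O\big(\kappa^{2/3}\log^{12}(2\kappa)\,\log(2\kappa/\varepsilon)\big).$$

PROOF. Convexity and the growth condition give $f(x^{(1)})-f^*\le\Delta$, and smoothness gives $\Delta\le4\kappa(f(x^{(1)})-f^*)$. By Lemmas 3 and 6, the first condition in (6) holds at every stage. The growth condition then implies the second. Lemma 3 gives the assertions about the steps.

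It takes $O(\Lambda^2\log(2\kappa/\varepsilon))$ successes to reduce $\Delta$ to the required value. Conditionally on the past, each stage succeeds with probability at least $1/2$ and has expected length $O(R^{4/3}\Lambda^{10})$. Multiplying these bounds gives the result. ∎

THEOREM 2. Let $f$ be convex with $L$-Lipschitz gradient, and suppose that $\operatorname{dist}(x,X^*)\le D$ whenever $f(x)\le f(x^{(1)})$. The level set itself may be unbounded. For $0<\varepsilon\le LD^2/2$, put $K=LD^2/\varepsilon$ and $R=\max\{R_0,\sqrt K\}$. Start with $\Delta=LD^2/2$ and stop when $\Delta\le\varepsilon$.

Then all iterations have the properties stated in Theorem 1, with this value of $R$. The last point satisfies $f-f^*\le\varepsilon$, and the expected number of iterations is $O(K^{2/3}\log^{13}K)$.

PROOF. Condition (6) holds as long as $\Delta\ge\varepsilon$, and $O(\Lambda^2\log K)$ successes suffice. Apply Lemmas 3 and 6 as before. ∎

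The randomness can be removed. In Step 5(b), choose any $\tau\in[\tau_0,\hat\tau]$ for which the quantity inside the expectation in (14) is at most the right side of (14). Such a $\tau$ exists by Lemma 5. The proof of Lemma 6 then applies without expectations, so no stage fails and the bounds in both theorems hold with certainty. This choice also requires searching the planes attached to the trial points.

## 3 Hybrid Algorithm

The analysis of a stage does not depend on how its starting point was reached. Other descent steps may therefore be inserted between stages.

Put $N=\lceil R^{4/3}\Lambda^{10}\rceil$. Before each stage, perform $N$ iterations of the method (5), beginning with $d_k=-g_k$ and using any steps that satisfy (3)–(4). Abandon a stage as a failure after $\Lambda N$ steps. Abandon it also if a prescribed quantity does not exist, or if a proposed step is not a Wolfe step along a descent direction. Such a step is not taken.

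THEOREM 3. The hybrid algorithm has the following properties.

1. The iteration bounds of Theorems 1 and 2 remain valid under the same hypotheses, with sufficient descent constant $\min\{\rho,1-1/\mu\}$.
2. Let $f$ be a strictly convex quadratic with condition number $\kappa$, take the parameters of Theorem 1, and use exact line searches in the inserted iterations. Then relative accuracy $\varepsilon$ takes $O(\sqrt\kappa\log(2/\varepsilon))$ iterations in expectation.
3. Let $f$ be bounded below with Lipschitz gradient, not necessarily convex. Then the algorithm stops at a stationary point or $\liminf\|g_k\|=0$.

PROOF. By Lemma 1 of [8], the inserted directions satisfy $g_k^Td_k\le-(1-1/\mu)\|g_k\|^2$ under (3)–(4). These steps decrease $f$ and so preserve (6). For convex $f$, Lemma 3 shows that a stage can be abandoned only because of its length. By Lemma 6 this has probability $O(1/\Lambda)$. Each inserted block, together with the following stage, has expected length $O(N)$. This proves the first assertion.

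In the second case the inserted iterations are linear conjugate gradient iterations, and their exact steps satisfy (3)–(4). A run of $i$ such iterations multiplies $f-f^*$ by at most $4e^{-4i/\sqrt\kappa}$; see [7]. Since $N\ge\sqrt\kappa$, every complete block multiplies it by at most $e^{-N/\sqrt\kappa}$, at an expected cost of $O(N)$ iterations including the following stage. The last, incomplete block needs $O(\sqrt\kappa\log(2/\varepsilon))$ iterations.

In the third case all accepted steps are Wolfe steps along descent directions. Zoutendijk's lemma [2] gives

$$\sum_k\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty.$$

If the algorithm does not stop, infinitely many directions equal $-g_k$. The gradients tend to zero along these indices. ∎

## 4 Concluding Remarks

The two-term recurrence, sufficient descent and both Wolfe conditions are compatible with the complexity exponent $2/3$, provided that the Armijo and sufficient descent constants decrease with $\kappa$ as in Theorem 1. We have not determined whether any exponent below one is possible when both $\rho$ and $\sigma$ are independent of $\kappa$. We also prove no lower bound.

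The estimates count iterations with exactly solved scalar equations, rather than function evaluations. The constants and logarithmic factors are large, and no numerical experiments were made, so we make no claim about practical efficiency.
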